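# The Optimal Rate of Dual Averaging for Strongly Convex Decentralized Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast dual averaging can solve constrained problems over networks when the local objectives are convex and $L$-smooth and their average is $\mu$-strongly convex. We consider all methods that form dual variables from linear combinations of gradients, map them to the constraint set with a fixed Euclidean prox-function, and evaluate gradients at affine combinations of the resulting points. This class contains both algorithms of Liu, Shi, Li and Du, with arbitrary weights and linear consensus protocols. For $\kappa=L/\mu\ge30$, we construct quadratic problems of dimension $\mathcal O(t)$ on which every such method has error $\Omega(LR^2\min\{1/t^2,\kappa/t^4\})$ after $t$ rounds, where $R$ bounds the initial distance to the solution. A dimension-free linear rate is therefore impossible in this class. A new single-loop algorithm attains the same order in $t$ and $\kappa$ on every fixed connected network, without knowing $\mu$, with constants that depend on the network and the initial gradient disagreement. If primal points may enter the dual variables in a fixed number $K$ of rounds, the optimal order in $t$ becomes exactly $t^{-4(K+1)}$. On cycles, paths and complete graphs, we also determine the dependence on the network up to factors depending only on $K$.

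## I. Introduction

Suppose that $n$ agents, each with a private smooth convex function $f_i$, communicate over a network to solve

$$\min_{x\in\mathcal X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where the convex set $\mathcal X\subseteq\mathbb R^m$ is known to all of them. Dual averaging [2] suits this problem because the agents can agree on sums of gradients by a linear protocol, while projections remain local [3]. Liu, Shi, Li and Du [1] used this separation in two algorithms. Their decentralized dual averaging (DDA) method converges at rate $\mathcal O(1/t)$. Their accelerated method (ADDA) has an error bound consisting of an $\mathcal O(1/t^2)$ term and a network-dependent $\mathcal O(1/t)$ term. We ask how much more this design can deliver when $f$ is strongly convex.

**Without constraints**, Euclidean dual averaging with a constant parameter is gradient descent. Gradient tracking then converges linearly [4], and optimal linear rates over networks are known [5].

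**With constraints**, decentralized proximal gradient methods still converge linearly [6]. The known obstruction in [7] requires different nonsmooth terms at different agents, so it does not apply to (1). Less is known about dual averaging. Flammarion and Bach [8, Sec. 4.2] reported that they could not derive a faster rate from strong convexity, and gave a composite example on which the constant-step method is sublinear. Liu, Zhou, Pei, Zhang and Shi [9] obtained linear convergence through two changes: they used geometrically growing weights, and they accumulated $\nabla f_i(x_i)-\mu x_i$ in place of $\nabla f_i(x_i)$. The second change inserts a primal point into the dual variable in every round. We call this *primal feedback*.

These results leave a basic question. *What is the best rate that weights, extrapolation and consensus protocols can achieve without primal feedback, and how much does each use of feedback help?* Our answers are as follows.

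- We prove the lower bound $\Omega(LR^2\min\{1/t^2,\kappa/t^4\})$ for all Euclidean dual averaging schemes without feedback, when $\kappa\ge30$ and the dimension may grow with $t$. The coefficients may be adaptive and may use full knowledge of the problem. With $K$ feedback rounds, the exponent $4$ becomes $4(K+1)$.
- We give a feedback-free algorithm with one communication round per iteration. On a fixed connected network, and for a fixed bound on the initial gradient disagreement, it converges at $\mathcal O(\min\{1/t^2,\kappa/t^4\})$.
- For each fixed $K$ and $\kappa\ge30$, we obtain matching bounds in $t$, $\kappa$ and the diameter on cycles, paths and complete graphs.

*Notation:* $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $\operatorname{aff}$ the affine hull, and $e_j$ a standard basis vector. A bar denotes an average over agents. A map applied to a set denotes its image.

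## II. Preliminaries

### A. Basic Setup

**Assumption 1.**

i) Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and $\nabla f_i$ is $L$-Lipschitz.

ii) The average $f$ is $\mu$-strongly convex, with $\mu>0$.

iii) $\mathcal X$ is convex and compact, $x^{(0)}\in\mathcal X$, and the solution $x^*$ of (1) satisfies $\|x^{(0)}-x^*\|\le R$.

We write $\kappa=L/\mu$. Part i) is imposed on $\mathbb R^m$, whereas [1] imposes it on $\mathcal X$. It implies [10, Thm. 2.1.5] that, for all $x,y$,

$$\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{2L}\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2}$$

### B. Communication Network

The agents form a connected undirected graph with node set $\mathcal V$ and diameter $D$. The set $\mathcal N_i$ consists of $i$ and its neighbors. The following assumption is needed only for our algorithm.

**Assumption 2.** The matrix $P=[p_{ij}]$ is nonnegative and doubly stochastic, $p_{ij}=0$ for $j\notin\mathcal N_i$, and $\beta:=\|P-\mathbf 1\mathbf 1^{\mathrm T}/n\|<1$.

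### C. Dual Averaging Schemes

For a prox-function $d$, let

$$\nabla d^*(\theta)=\operatorname*{argmax}_{x\in\mathcal X}\{\langle\theta,x\rangle-d(x)\}.$$

Except in Corollary 1, we take $d(x)=\frac12\|x-x^{(0)}\|^2$. Then $\nabla d^*(\theta)$ is the projection of $x^{(0)}+\theta$ onto $\mathcal X$, and it is $1$-Lipschitz in $\theta$.

**Definition 1.** Agent $i$ has a dual memory $Z_i^{(t)}$ and a primal memory $U_i^{(t)}$, starting from $Z_i^{(0)}=\{0\}$ and $U_i^{(0)}=\{x^{(0)}\}$. Round $t$ consists of the updates

$$\begin{aligned}
\hat Z_i&=\sum_{j\in\mathcal N_i}Z_j^{(t-1)},&
\hat U_i&=\operatorname{aff}\Big(\nabla d^*(\hat Z_i)\cup\bigcup_{j\in\mathcal N_i}U_j^{(t-1)}\Big),\\
Z_i^{(t)}&=\hat Z_i+\operatorname{span}\nabla f_i(\hat U_i),&
U_i^{(t)}&=\operatorname{aff}\big(\hat U_i\cup\nabla d^*(Z_i^{(t)})\big).
\end{aligned}$$

In a *feedback round*, every agent also adds the subspace $\hat U_i-x^{(0)}$ to $Z_i^{(t)}$ before forming $U_i^{(t)}$. A *dual averaging scheme* is any method whose dual and primal variables stay in these memories. Its output $\hat x^{(t)}$ is any point of $\mathcal X\cap\operatorname{aff}\bigcup_iU_i^{(t)}$.

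The definition permits signed coefficients, consensus protocols of any order, exchange of primal points, and arbitrarily many parallel gradient evaluations. The feedback rounds may be selected adaptively.

The method of [3], DDA and ADDA are schemes without feedback, once the initial gradient evaluation is counted as a round. Restarting with a new prox-center costs one feedback round. Projected gradient methods and the method of [9] use feedback in every round.

## III. Lower Bounds and Convergence Results

### A. A Lower Bound for Dual Averaging Schemes

Fix two sets $S_0,S_1\subseteq\mathcal V$, each with at least $n/4$ agents, and put

$$\Delta=\max\{1,\operatorname{dist}(S_0,S_1)\}.$$

The choice $S_0=S_1=\mathcal V$ is always available and gives $\Delta=1$.

**Theorem 1.** Let $L,\mu,R>0$ with $\kappa\ge30$, let $t\ge1$ and $K\ge0$ be integers, and set $N=2\lceil t/\Delta\rceil+4$. There is an instance of dimension $(K+1)(N+2)$ satisfying Assumption 1 on which every dual averaging scheme with at most $K$ feedback rounds obeys

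$$f(\hat x^{(t)})-f(x^*)\ge\frac{LR^2}{160N^2}\left(\frac1{800}\min\Big\{1,\frac\kappa{N^2}\Big\}\right)^{2K+1}.\tag{3}$$

The functions $f_i$ are quadratic and have equal gradients at $x^{(0)}$. The set $\mathcal X$ is a product of $K+1$ simplices and lies within distance $R$ of $x^{(0)}$. If $S_0=S_1=\mathcal V$, all the $f_i$ coincide.

*Proof.* See Appendix B. ∎

We make three remarks.

**i) Linear convergence requires frequent feedback.** Suppose a scheme guarantees error at most $CLR^2q^t$ in all dimensions, where $q<1$ and $C$ are independent of $t$. Taking logarithms in (3) with $\Delta=1$ shows that, in the worst case, $\Omega(t/\log t)$ of its first $t$ rounds must be feedback rounds. In particular, no choice of weights can replace the term $-\mu x_i$ in [9].

**ii) The role of the constraint.** Without constraints, primal displacements are combinations of gradients, so feedback adds nothing. In our example, one coordinate never appears in the gradients. A scheme without feedback therefore cannot cancel the pull of the prox-center along it. This pull forces the projection to expose the vertices of a simplex one at a time.

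**iii) Comparison with existing lower bounds.** Revealing one coordinate per step is classical [10]. Splitting odd and even coordinates between distant agents comes from [11] and [5]. Those constructions give geometrically decaying bounds under strong convexity. We also use the fact that sparse points of a simplex have large norm, as in lower bounds for conditional gradient methods [12], [13]. The new step is to force this sparsity on methods that compute exact projections.

Choosing another prox-function in advance does not remove the obstruction.

**Corollary 1.** In the setting of Theorem 1, let $K=0$ and $m\ge2(N+2)$. Let $d:\mathbb R^m\to\mathbb R$ be differentiable and strongly convex, and suppose that it is twice differentiable at $x^{(0)}$ with $\nabla d(x^{(0)})=0$. For all sufficiently small $R>0$, there is an instance in $\mathbb R^m$ satisfying Assumption 1 on which (3) holds for every feedback-free scheme that uses $d$.

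*Proof.* See Appendix C. ∎

### B. A Matching Algorithm

We modify ADDA in two ways. The accumulated gradients are mixed among neighbors, and the weights grow faster while the prox-function receives a growing weight of its own. For a parameter $\lambda>0$, set

$$\begin{gathered}
a_t=t(t+1)(t+2)(t+3),\qquad A_t=\sum_{\tau=1}^ta_\tau=\frac{t+4}5a_t,\\
b_t=\lambda(t+1)(t+2)(t+3).
\end{gathered}\tag{4}$$

**Algorithm 1: Reweighted Accelerated Decentralized Dual Averaging**

*Initialize* $v_i^{(0)}=w_i^{(0)}=x^{(0)}$ and $g_i^{(0)}=q_i^{(0)}=z_i^{(0)}=0$.

*For* $t=1,2,\dots$, each agent $i$ receives $v_j^{(t-1)},q_j^{(t-1)},z_j^{(t-1)}$ from its neighbors and computes

$$\begin{aligned}
u_i^{(t)}&=\frac{A_{t-1}}{A_t}\sum_jp_{ij}v_j^{(t-1)}+\frac{a_t}{A_t}w_i^{(t-1)},\qquad g_i^{(t)}=\nabla f_i(u_i^{(t)}),\\
q_i^{(t)}&=\sum_jp_{ij}q_j^{(t-1)}+g_i^{(t)}-g_i^{(t-1)},\\
z_i^{(t)}&=\sum_jp_{ij}z_j^{(t-1)}+a_tq_i^{(t)},\qquad w_i^{(t)}=\nabla d^*(-z_i^{(t)}/b_t),\\
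v_i^{(t)}&=\frac{A_{t-1}}{A_t}\sum_jp_{ij}v_j^{(t-1)}+\frac{a_t}{A_t}w_i^{(t)}.
\end{aligned}$$

This is a dual averaging scheme without feedback. As in [1], we measure the error at $\bar v^{(t)}$ and define

$$\pi^2=\sum_{i=1}^n\|\nabla f_i(x^{(0)})-\nabla f(x^{(0)})\|^2.$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $\lambda\ge400L/(1-\beta)^9$. Put $E=\pi^2/(nL)$. Then, for all $t\ge1$,

$$f(\bar v^{(t)})-f(x^*)\le\min\left\{\frac{3\lambda R^2+5E}{t^2},\ \frac{5\cdot10^4\lambda^2R^2/\mu+10E}{t^4}\right\}.\tag{5}$$

*Proof.* See Appendix D. ∎

We have not optimized the dependence on $\beta$ in (5). Exact averaging of gradients, combined with restarts, gives the sharp network dependence in the next result.

**Corollary 2.** Let $n\ge2$ and $\kappa\ge30$. Suppose $S_0,S_1$ can be chosen with $\Delta\ge D/3$, as they can on cycles, paths and complete graphs. For $t\ge(K+1)(D+1)$, the smallest error that a scheme with at most $K$ feedback rounds can guarantee over all instances satisfying Assumption 1, in all dimensions, is

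$$\Theta\left(\frac{LR^2D^2}{t^2}\min\Big\{1,\frac{\kappa D^2}{t^2}\Big\}^{2K+1}\right).\tag{6}$$

The implied constants depend only on $K$.

*Proof.* See Appendix E. ∎

**i) Comparison with existing algorithms.** The extrapolation in Algorithm 1 is that of [14] and [1], and growing prox-weights go back to [2]. We absorb the tracking error by the lower inequality in (2), following Li and Lin [15]. Polynomial rates faster than $1/t^2$ without knowledge of $\mu$ are known for inertial proximal gradient methods [16], but those methods use feedback at every step.

**ii) The optimal rate on a cycle.** With weights $1/3$, a cycle has $D^2=\Theta(1/(1-\beta))$. For $K=0$, (6) becomes

$$\Theta\left(LR^2\min\Big\{\frac1{(1-\beta)t^2},\frac\kappa{(1-\beta)^2t^4}\Big\}\right).$$

Strong convexity thus starts to help after about $\sqrt{\kappa/(1-\beta)}$ rounds, and from then on it doubles the exponent. The hard instance for this network factor has a strongly convex average, but its local functions need not be strongly convex.

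## IV. Conclusion

For $\kappa\ge30$ and unrestricted dimension, the best worst-case order of Euclidean dual averaging without primal feedback is $t^{-4}$. Each of a fixed number of feedback rounds adds exactly four to the exponent.

Our bounds do not match in their dependence on a growing $K$. We also leave open the optimal rate when gradients may be evaluated only at projected points, as in DDA, and the sharp network factor when every $f_i$ is strongly convex.

## Appendix A: Roadmap for the Proofs

Lemmas 1–3 verify the hard instance, locate its solution and limit what one round can reveal. They yield Theorem 1, and a perturbation of Lemma 3 yields Corollary 1. Lemmas 4–6 give an energy inequality from which Theorem 2 follows. Corollary 2 combines the two theorems.

## Appendix B: Proof of Theorem 1

### A. Preliminaries

We take $x^{(0)}=0$ and $R=2$. The general case follows on replacing $\mathcal X$ by $(R/2)\mathcal X$ and $f_i(x)$ by $(R/2)^2f_i(2x/R)$. Define

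$$M=\frac N2,\qquad\omega=\min\Big\{1,\frac\kappa{N^2}\Big\},\qquad\nu=\frac L{\omega N^2},\qquad\rho=\frac\omega{160},\qquad\delta=\sqrt{\frac\rho N}.$$

Since $N\ge6$ and $\kappa\ge30$, we have $\mu\le\nu\le L/30$.

A point $x$ consists of blocks $(y_\ell,\xi_\ell,\zeta_\ell)\in\mathbb R\times\mathbb R^N\times\mathbb R$, for $\ell=0,\dots,K$. Let

$$p_j=(1,\ \delta e_j,\ 1+j\delta^2),\qquad\mathcal X=\prod_{\ell=0}^K2^{-\ell}\operatorname{conv}\{0,p_1,\dots,p_N\}.$$

As $\|p_j\|^2\le3$, every $x\in\mathcal X$ satisfies $\|x\|^2\le3\sum_\ell4^{-\ell}\le4$.

Write $y,\xi,\zeta$ for the variables collected over all blocks. Define linear maps $B$ and $C$ by

$$(B\xi)_0=0,\qquad(B\xi)_\ell=\frac\rho\delta\sum_{j>M}\xi_{\ell-1,j}\quad(\ell\ge1),\qquad(C\xi)_\ell=\delta\sum_{j=1}^Nj\xi_{\ell,j}.$$

Let $c_{ij}=n/|S_{j\bmod2}|$ if $i\in S_{j\bmod2}$, and let $c_{ij}=0$ otherwise. Then $0\le c_{ij}\le4$ and $n^{-1}\sum_ic_{ij}=1$. With $e_0=(1,0,\dots,0)\in\mathbb R^{K+1}$, the local objectives are

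$$f_i(x)=\frac L{16}\sum_{\ell,j}c_{ij}\xi_{\ell,j}^2+3\nu\|y-B\xi-e_0\|^2+3\nu\|\zeta-y-C\xi\|^2.\tag{7}$$

Their gradients agree at $0$. The residual $\zeta-y-C\xi$ vanishes on $\operatorname{span}\mathcal X$, so the last term contributes neither value nor gradient there.

**Lemma 1.** The instance satisfies Assumption 1.

*Proof.* Put $s=\rho N^2$, so that $\nu s=L/160$. The rows of $B$ have disjoint supports, and so do those of $C$. Hence $\|B\|^2\le\rho^2M/\delta^2\le s$ and $\|C\|^2\le\delta^2N^3=s$.

Let $y'=y-B\xi$ and $\zeta'=\zeta-y-C\xi$. The Hessian form of $f$ is

$$Q(x)=\frac L8\|\xi\|^2+6\nu(\|y'\|^2+\|\zeta'\|^2).$$

From $y=y'+B\xi$ and $\zeta=\zeta'+y'+B\xi+C\xi$, we obtain

$$\|x\|^2\le(1+10s)\|\xi\|^2+6\|y'\|^2+4\|\zeta'\|^2.$$

Since $\nu(1+10s)\le L/30+L/16\le L/8$, it follows that $Q(x)\ge\nu\|x\|^2\ge\mu\|x\|^2$.

The Hessian form of $f_i$ is nonnegative and at most

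$$(L/2+30\nu s)\|\xi\|^2+30\nu\|y\|^2+18\nu\|\zeta\|^2\le L\|x\|^2.\qquad∎$$

**Lemma 2.** The solution satisfies

$$\sum_{j>M}(\xi^*_{K,j})^2\ge\frac{2\rho^{2K+1}}{5^{2K+2}N^2}.$$

*Proof.* We minimize $f$ over $\operatorname{span}\mathcal X$ and then check feasibility. Write block $\ell$ as $\sum_j\alpha_{\ell,j}p_j$. The minimizer is unique, so by symmetry $\alpha_{\ell,j}$ is constant on $j\le M$ and on $j>M$. Let $h_\ell$ and $g_\ell$ be the sums over these two ranges. Then

$$\frac f{3\nu}=\sum_{\ell=0}^K\big[\sigma(h_\ell^2+g_\ell^2)+(h_\ell+g_\ell-r_\ell)^2\big],$$

where $r_0=1$, $r_{\ell+1}=\rho g_\ell$ and $\sigma=L\delta^2/(48\nu M)=\rho\omega/24\le1$.

Given $r_\ell$, the minimum of the terms with index at least $\ell$ equals $\gamma_\ell r_\ell^2$ for some $\gamma_\ell\ge0$, by homogeneity. Choosing $h_\ell=r_\ell$ and all remaining variables zero shows that $\gamma_\ell\le\sigma$. Put $\gamma_{K+1}=0$ and $\sigma_\ell=\sigma+\rho^2\gamma_{\ell+1}\in[\sigma,2\sigma]$.

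The optimal pair $(h_\ell,g_\ell)$ minimizes $\sigma h^2+\sigma_\ell g^2+(h+g-r_\ell)^2$. Thus

$$\sigma h_\ell=\sigma_\ell g_\ell=r_\ell-h_\ell-g_\ell,\qquad g_\ell=\frac{r_\ell}{1+\sigma_\ell+\sigma_\ell/\sigma}.$$

By induction, $h_\ell,g_\ell>0$, $g_\ell\ge r_\ell/5$ and $h_\ell+g_\ell\le r_\ell\le2^{-\ell}$. The minimizer therefore lies in $\mathcal X$ and equals $x^*$. Finally, $g_K\ge\rho^K/5^{K+1}$, and the sum in the lemma equals $\delta^2g_K^2/M=2\rho g_K^2/N^2$. ∎

For $0\le\ell\le K$ and $0\le k\le M$, we define two subspaces.

- $\mathcal E_{\ell,k}$ is spanned by all coordinates of the blocks before $\ell$, together with the coordinates $y_\ell,\xi_{\ell,1},\dots,\xi_{\ell,k}$.
- $\mathcal F_{\ell,k}$ consists of the points of $\operatorname{span}\mathcal X$ whose block $\ell$ lies in $\operatorname{span}\{p_1,\dots,p_k\}$ and whose later blocks vanish.

Both families increase with $k$. For $\ell<K$, we also have

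$$\mathcal E_{\ell,M}+\mathcal F_{\ell,M}\subseteq\mathcal E_{\ell+1,0},\qquad\mathcal F_{\ell,M}\subseteq\mathcal F_{\ell+1,1}.\tag{8}$$

**Lemma 3.** For $0\le k<M$, the following statements hold.

a) $\nabla d^*(\mathcal E_{\ell,k})\subseteq\mathcal F_{\ell,k+1}$.

b) $\nabla f_i(\mathcal F_{\ell,k+1})\subseteq\mathcal E_{\ell,k+1}$. If $i\notin S_{(k+1)\bmod2}$, this image lies in $\mathcal E_{\ell,k}$.

*Proof.* a) Projection onto $\mathcal X$ acts on each block separately, so the blocks after $\ell$ are mapped to zero. Let $\theta$ be block $\ell$ of a vector in $\mathcal E_{\ell,k}$, and let $w=\sum_r\alpha_rp_r$, with $\alpha_r\ge0$, be its projection.

Suppose that $\alpha_j>0$ for some $j>k+1$. Then $p_{k+1}-p_j$ is a feasible direction at $w$, and it is orthogonal to $\theta$. Optimality requires $\langle w,p_{k+1}-p_j\rangle\ge0$. However,

$$\begin{aligned}
\langle w,p_{k+1}-p_j\rangle&=\delta^2(\alpha_{k+1}-\alpha_j)-(j-k-1)\delta^2\sum_r\alpha_r(1+r\delta^2)\\
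&\le-\delta^4\sum_r\alpha_r<0,
\end{aligned}\tag{9}$$

which is a contradiction.

b) Let $x\in\mathcal F_{\ell,k+1}$. The last term of (7) has zero gradient at $x$. Since $k+1\le M$, the entries of $y-B\xi-e_0$ with index greater than $\ell$ vanish. The gradient of the middle term therefore lies in $\mathcal E_{\ell,0}$. The gradient of the first term lies in $\mathcal E_{\ell,k+1}$, and its $\xi_{\ell,k+1}$ entry vanishes when $c_{i,k+1}=0$. ∎

### B. Proof of Theorem 1

Give each agent a counter $k_i$, set to zero initially and after each feedback round. In any other round, put $\hat k_i=\max_{j\in\mathcal N_i}k_j$ and update

$$k_i\leftarrow\begin{cases}\hat k_i+1,&i\in S_{(\hat k_i+1)\bmod2},\\ \hat k_i,&\text{otherwise}.\end{cases}$$

Between resets, a value $k\ge1$ is created only in $S_{k\bmod2}$ and travels at most one edge per round. The value $k+1$ thus first appears at least $\Delta$ rounds after $k$ does. During the first $t$ rounds, all counters are consequently at most $\lceil t/\Delta\rceil=M-2$.

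Let $\ell$ be the number of feedback rounds so far. We claim that, after each round,

$$Z_i\subseteq\mathcal E_{\ell,k_i},\qquad U_i\subseteq\mathcal F_{\ell,k_i+1}.\tag{10}$$

This holds initially. If it holds before a round, then $\hat Z_i\subseteq\mathcal E_{\ell,\hat k_i}$, and Lemma 3a gives $\hat U_i\subseteq\mathcal F_{\ell,\hat k_i+1}$. In an ordinary round, Lemma 3b followed by Lemma 3a restores (10). In a feedback round, Lemma 3b and (8) place the new dual memory in $\mathcal E_{\ell+1,0}$. Lemma 3a and (8) then place the new primal memory in $\mathcal F_{\ell+1,1}$. This proves the claim.

Since $\ell\le K$, the output belongs to $\mathcal F_{K,M}$. Its coordinates $\xi_{K,j}$ with $j>M$ are therefore zero. Feasibility of the output gives $\langle\nabla f(x^*),\hat x^{(t)}-x^*\rangle\ge0$. By Lemma 2,

$$f(\hat x^{(t)})-f(x^*)\ge\frac12Q(\hat x^{(t)}-x^*)\ge\frac L{16}\sum_{j>M}(\xi^*_{K,j})^2\ge\frac L{40N^2}\Big(\frac\rho5\Big)^{2K+1}.$$

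This is (3) with $R=2$. ∎

## Appendix C: Proof of Corollary 1

Translate so that $x^{(0)}=0$, and put $H=\nabla^2d(0)$ and $m_0=N+2$. Take orthonormal eigenvectors of $H$ with eigenvalues $h_1\ge\dots\ge h_{2m_0}>0$, and set $c=h_{m_0}$. For each $j\le m_0$, the plane spanned by eigenvectors $j$ and $m_0+j$ contains a unit vector with Rayleigh quotient $c$. These vectors span an $m_0$-dimensional subspace $W$ on which $\langle Hx,x'\rangle=c\langle x,x'\rangle$.

Embed the instance with $K=0$ and radius $R$ isometrically in $W$. Extend each $f_i$ to $\mathbb R^m$ by composing it with the orthogonal projection onto $W$ and adding $\frac\mu2\operatorname{dist}(x,W)^2$. Assumption 1 is preserved, and gradients on $W$ are unchanged.

Only Lemma 3a depends on $d$. Its optimality condition now reads $\langle\nabla d(w),p_{k+1}-p_j\rangle\ge0$. Since $\nabla d(w)=Hw+o(\|w\|)$ and $\|w\|\le\sqrt3\sum_r\alpha_r$, inequality (9) gives

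$$\langle\nabla d(w),p_{k+1}-p_j\rangle\le(-c\delta^4+o(1))\sum_r\alpha_r$$

as $R\to0$, uniformly over $w\in\mathcal X$ and the indices. For small $R$ we obtain the same contradiction, and the rest of Appendix B applies. ∎

## Appendix D: Proof of Theorem 2

### A. Preliminaries

For a family $x=(x_i)_{i=1}^n$, write $|x|^2=n^{-1}\sum_i\|x_i\|^2$ and $\tilde x_i=x_i-\bar x$. Double stochasticity gives

$$\bar q^{(\tau)}=\bar g^{(\tau)},\qquad\bar z^{(\tau)}-\bar z^{(\tau-1)}=a_\tau\bar g^{(\tau)},\qquad A_\tau\bar v^{(\tau)}=A_{\tau-1}\bar v^{(\tau-1)}+a_\tau\bar w^{(\tau)}.\tag{11}$$

We also have

$$|\tilde w^{(\tau)}|\le\frac{|\tilde z^{(\tau)}|}{b_\tau},\qquad\frac{a_\tau^2}{A_\tau}\le\frac{5b_{\tau-1}}\lambda.\tag{12}$$

The first inequality follows by comparing each $w_i^{(\tau)}$ with $\nabla d^*(-\bar z^{(\tau)}/b_\tau)$, because the mean minimizes the average squared distance. The second follows from (4).

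Define $F_\tau=f(\bar v^{(\tau)})-f(x^*)$ and

$$r_\tau^2=\frac1n\sum_i\|u_i^{(\tau)}-\bar v^{(\tau)}\|^2,\qquad G_\tau^2=\frac1n\sum_i\|g_i^{(\tau)}-\nabla f_i(\bar v^{(\tau-1)})\|^2.$$

Fix $t$. With all sums over $\tau=1,\dots,t$, let

$$\begin{gathered}
S_r=\sum A_\tau r_\tau^2,\qquad S_G=\sum A_{\tau-1}G_\tau^2,\qquad S_z=\sum\frac{|\tilde z^{(\tau)}|^2}{b_\tau},\\
S_w=\sum b_{\tau-1}\|\bar w^{(\tau)}-\bar w^{(\tau-1)}\|^2,\\
\Phi_t=b_0d(x^*)+\sum(b_\tau-b_{\tau-1})\big(d(x^*)-d(\bar w^{(\tau)})\big).
\end{gathered}$$

**Lemma 4.** Let nonnegative sequences satisfy $X_0=0$ and $X_\tau\le\beta X_{\tau-1}+Y_\tau$. Then

$$\sum_{\tau=1}^tc_\tau X_\tau^2\le\Gamma\sum_{\tau=1}^tc_\tau Y_\tau^2,$$

with $\Gamma=(1-\beta)^{-2}$ if $c_\tau>0$ is nonincreasing, and $\Gamma=(1-\beta)^{-7}$ if $c_\tau=A_\tau$.

*Proof.* The Cauchy–Schwarz inequality gives $X_\tau^2\le(1-\beta)^{-1}\sum_{k=0}^{\tau-1}\beta^kY_{\tau-k}^2$. Multiply by $c_\tau$ and sum. In the first case, use $c_{\tau+k}\le c_\tau$. In the second, use $A_{\tau+k}/A_\tau\le\binom{k+5}5$ and $\sum_k\binom{k+5}5\beta^k=(1-\beta)^{-6}$. ∎

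**Lemma 5.** It holds that

$$A_tF_t\le\Phi_t+2S_z+\frac L2S_r-\frac12S_w-\frac{S_G}{2L}.$$

*Proof.* Apply (2) with base point $u_i^{(\tau)}$. Use the upper bound at $\bar v^{(\tau)}$ with weight $A_\tau$, the lower bound at $\bar v^{(\tau-1)}$ with weight $A_{\tau-1}$, and convexity at $x^*$ with weight $a_\tau$. Averaging over $i$ and using (11), we get

$$A_\tau F_\tau-A_{\tau-1}F_{\tau-1}\le a_\tau\langle\bar g^{(\tau)},\bar w^{(\tau)}-x^*\rangle+\frac L2A_\tau r_\tau^2-\frac{A_{\tau-1}}{2L}G_\tau^2.\tag{13}$$

For a fixed agent $i$, the function $m_\tau(x)=\langle z_i^{(\tau)},x\rangle+b_\tau d(x)$ is $b_\tau$-strongly convex, and $w_i^{(\tau)}$ minimizes it over $\mathcal X$. Hence

$$\begin{aligned}
m_\tau(w_i^{(\tau)})-m_{\tau-1}(w_i^{(\tau-1)})\ge{}&\langle z_i^{(\tau)}-z_i^{(\tau-1)},w_i^{(\tau)}\rangle+(b_\tau-b_{\tau-1})d(w_i^{(\tau)})\\
&+\frac{b_{\tau-1}}2\|w_i^{(\tau)}-w_i^{(\tau-1)}\|^2.
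\end{aligned}$$

Sum over $\tau$, using $m_0(w_i^{(0)})=0$ and $m_t(w_i^{(t)})\le m_t(x^*)$. Then average over $i$. Jensen's inequality and (11) yield

$$\sum_\tau a_\tau\langle\bar g^{(\tau)},\bar w^{(\tau)}-x^*\rangle\le\Phi_t-\frac{S_w}2+\sum_\tau|\tilde z^{(\tau)}-\tilde z^{(\tau-1)}|\,|\tilde w^{(\tau)}|.$$

By (12), the monotonicity of $b_\tau$ and $\tilde z^{(0)}=0$, the last sum is at most $2S_z$. Summing (13) completes the proof. ∎

**Lemma 6.** If $\lambda\ge400L/(1-\beta)^9$, then $A_tF_t\le\Phi_t+E$.

*Proof.* We first bound $S_z$. The updates give

$$|\tilde z^{(\tau)}|\le\beta|\tilde z^{(\tau-1)}|+a_\tau|\tilde q^{(\tau)}|.$$

Moreover, $|\tilde q^{(1)}|=\pi/\sqrt n$, and for $\tau\ge2$,

$$|\tilde q^{(\tau)}|\le\beta|\tilde q^{(\tau-1)}|+|g^{(\tau)}-g^{(\tau-1)}|\le\beta|\tilde q^{(\tau-1)}|+G_\tau+Lr_{\tau-1}.$$

Apply Lemma 4 to these recursions with weights $1/b_\tau$ and $A_\tau$, respectively. Using (12), $A_1=24$ and $A_\tau\le6A_{\tau-1}$ for $\tau\ge2$, we obtain

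$$S_z\le\frac5{\lambda(1-\beta)^9}\Big(\frac{24\pi^2}n+12S_G+12L^2S_r\Big)\le\frac3{20}\Big(2E+\frac{S_G}L+LS_r\Big).\tag{14}$$

We next bound $S_r$. The primal updates give

$$\begin{aligned}
A_\tau|\tilde v^{(\tau)}|&\le\beta A_{\tau-1}|\tilde v^{(\tau-1)}|+a_\tau|\tilde w^{(\tau)}|,\\
A_\tau|\tilde u^{(\tau)}|&\le\beta A_{\tau-1}|\tilde v^{(\tau-1)}|+a_\tau|\tilde w^{(\tau-1)}|.
\end{aligned}$$

Lemma 4 with weights $1/A_\tau$, together with (12), shows that $\sum A_\tau|\tilde v^{(\tau)}|^2\le5S_z/(\lambda(1-\beta)^2)$. Squaring the second inequality and dividing by $A_\tau$ then gives

$$\sum A_\tau|\tilde u^{(\tau)}|^2\le2\sum A_\tau|\tilde v^{(\tau)}|^2+\frac{10S_z}\lambda\le\frac{20S_z}{\lambda(1-\beta)^2}.$$

Since $r_\tau^2=|\tilde u^{(\tau)}|^2+(a_\tau/A_\tau)^2\|\bar w^{(\tau)}-\bar w^{(\tau-1)}\|^2$, we conclude from (12) that

$$LS_r\le\frac{S_z}{20}+\frac{S_w}{80}.\tag{15}$$

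Adding three times (14) to (15) yields

$$\frac{59}{20}S_z+\frac{11}{20}LS_r\le\frac9{10}E+\frac{9S_G}{20L}+\frac{S_w}{80}.$$

The claim now follows from Lemma 5. ∎

### B. Proof of Theorem 2

Since $d\ge0$, we have $\Phi_t\le b_tR^2/2$. Lemma 6, together with $b_t/A_t\le5\lambda/t^2$ and $A_t\ge t^5/5$, proves the first bound in (5).

For the second bound, we keep the negative terms in $\Phi_t$. Set

$$\eta_\tau=\frac{b_\tau-b_{\tau-1}}{a_\tau}=\frac{3\lambda}{\tau(\tau+3)},\qquad\varepsilon_\tau=\langle x^{(0)}-x^*,\bar v^{(\tau)}-x^*\rangle.$$

Convexity of $d$ gives $d(x^*)-d(w)\le\langle x^{(0)}-x^*,w-x^*\rangle$. By (11) and summation by parts,

$$\begin{aligned}
\Phi_t&\le3\lambda R^2+\sum_{\tau=1}^t\eta_\tau(A_\tau\varepsilon_\tau-A_{\tau-1}\varepsilon_{\tau-1})\\
&=3\lambda R^2+\eta_tA_t\varepsilon_t+\sum_{\tau=1}^{t-1}(\eta_\tau-\eta_{\tau+1})A_\tau\varepsilon_\tau.
\end{aligned}$$

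The coefficients satisfy

$$\eta_tA_t=\frac{3\lambda}5(t+1)(t+2)(t+4)\le18\lambda t^3,\qquad(\eta_\tau-\eta_{\tau+1})A_\tau=\frac{6\lambda}5(\tau+2)^2\le11\lambda\tau^2.$$

Let $H_t=\max_{1\le\tau\le t}\tau^4F_\tau$. Because $\bar v^{(\tau)}\in\mathcal X$, strong convexity gives $\varepsilon_\tau\le R\sqrt{2H_t/\mu}\,\tau^{-2}$ for $\tau\le t$. Therefore

$$\Phi_t\le3\lambda R^2+29\lambda tR\sqrt{2H_t/\mu}.$$

Lemma 6 now yields

$$t^4F_t\le15\lambda R^2+5E+145\lambda R\sqrt{2H_t/\mu}.$$

This holds for every $t$, and its right side is nondecreasing in $t$. We may thus replace the left side by $H_t$. An inequality $H\le b+a\sqrt H$ implies $H\le2b+a^2$, so

$$H_t\le30\lambda R^2+10E+42050\lambda^2R^2/\mu.$$

Since $\lambda\ge\mu$, the second bound in (5) follows. ∎

## Appendix E: Proof of Corollary 2

We have $t\ge D$ and $\Delta\ge D/3$, so $N\le12t/D$. Theorem 1 gives the lower bound.

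For the upper bound, all agents simulate the single-agent version of Algorithm 1 on $f$, for which $\beta=\pi=0$ and $\lambda=400L$. They evaluate their gradients at the common query point and relay them through the network. One iteration takes at most $D+1$ rounds and uses no feedback. Put

$$J=\Big\lfloor\frac t{(K+1)(D+1)}\Big\rfloor\ge\frac t{4(K+1)D}.$$

By Theorem 2, a run of $J$ iterations from a center at distance $r$ from $x^*$ has error at most $CLr^2J^{-2}\min\{1,\kappa/J^2\}$, where $C$ is an absolute constant.

If $\kappa>J^2$, one run suffices. Otherwise, perform $K+1$ runs, each centered at the output of the preceding one. Each new center enters the dual memories in one feedback round, namely the first round of the new run. By strong convexity, each run multiplies the squared distance to $x^*$ by at most $2C(\kappa/J^2)^2$. The final error is at most

$$C(2C)^K\frac{LR^2}{J^2}\Big(\frac\kappa{J^2}\Big)^{2K+1}.$$

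In both cases, the bound on $J$ gives (6).

It remains to check the three graph families. On a complete graph, $\Delta=D=1$. On a path, the two end segments with $\lceil n/4\rceil$ nodes are at distance at least $(n-1)/2$. On a cycle, two opposite arcs of this size are at distance at least $(n-1)/4\ge D/3$. ∎
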